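# Historical functional linear regression with measurement error and no instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression of a response curve on the past of a regressor curve that is observed with an error of unknown covariance. The measurement error and the regression error are uncorrelated with each other and with the true regressor. There are no instruments or replicates, and stationarity is not assumed. We show that second moments identify the latent covariances, for every measurement error smoother than the regressor, if and only if the noiseless response reveals the past of the regressor without delay and the information in the regressor has no jumps. When the errors are unrestricted and the kernels are continuously differentiable and positive on the diagonal, the only ambiguity is the size of the shocks at each date. We then consider a Gaussian regressor of diffusion type, observed in continuous time with a smoother, independent error. We propose a two-step estimator which uses the past of the response as an instrument for the drift of the regressor. Over Hölder classes of kernels that are nondegenerate on the diagonal, its squared error is of order $n^{-2\beta/(2\beta+3+2\delta)}$, and this rate is minimax. Here $\beta$ is the smoothness of the kernel and $\delta\ge0$ measures how much rougher the regression error is than the signal. Without measurement error, $\delta$ is replaced by zero.

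*JEL classification:* C13, C14

*Keywords:* Functional regression; Errors in variables; Identification; Volterra operator; Minimax rate

## 1. Introduction

A regression of one curve on another may load on future values of the regressor. Benatia, Carrasco and Florens (2017) found such leads in the relation between electricity consumption and temperature. They noted that the leads could come from anticipation or from errors in the temperature index. Their remedy for an endogenous regressor is a functional instrument. In this paper, we show that if the response does not anticipate, the leads themselves can supply the information needed to remove the measurement error.

We consider the historical model of Malfait and Ramsay (2003) with a mismeasured regressor,

$$Y(s)=\int_0^s\pi(s,t)X(t)\,dt+U(s),\qquad Z(s)=X(s)+\varepsilon(s). \tag{1}$$

Only $(Y,Z)$ is observed. The curves $X$, $\varepsilon$ and $U$ are mutually uncorrelated, and their three covariance kernels are unknown. The scalar Gaussian version of this model is not identified (Reiersøl, 1950).

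We obtain three results.

First, we characterize the models that generate the same second moments. Under a no-delay condition on the operators, and with no restriction on the two error covariances, they differ only by a rescaling of the shocks within each date. With one shock per date, the shape and sign of every impulse response are identified.

Second, suppose that $\varepsilon$ is smoother than $X$, in a sense which does not limit its size or its range of dependence. We give a necessary and sufficient condition for point identification of the latent covariances. The condition cannot hold in discrete time. It holds for a Brownian regressor and any continuously differentiable kernel that does not vanish on the diagonal.

Third, for fully observed Gaussian regressors of diffusion type, independent errors and Hölder classes of kernels, we construct an explicit estimator and prove that it attains the minimax rate. The rate remains polynomial. Measurement error slows it exactly when $U$ is allowed to be rougher than the noiseless response.

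Work on functional errors in variables has relied on other information. One can estimate the variance of a rough error by smoothing (for instance Cai, Xie and Ogden, 2026). Chakraborty and Panaretos (2017) assume a banded error covariance and a regressor of finite rank with analytic covariance. Chen, Guo and Qiao (2022) use dependence between successive curves, and Benatia et al. (2017) and Seong and Seo (2021) use instruments. These sources of information are absent when the curves are independent, there is no instrument, and the error is a smooth drift. Kneip, Liebl and Otto (2026) study identification in a historical model with a correctly measured regressor.

The closest results come from time series analysis. Anderson and Deistler (1984), Anderson (1985) and Green and Anderson (1986) consider a causal, time-invariant filter with stationary input and errors of unknown spectrum. They reduce the identified set to a family with finitely many parameters. Hinich and Weber (1994) estimate a minimum-phase filter from the phase of the cross-spectrum. The principle that causality can replace an instrument is theirs. Their arguments work frequency by frequency and do not apply to a general kernel $\pi(s,t)$. Griliches and Hausman (1986) and Komunjer and Ng (2014) treat parametric panel and dynamic models. We replace spectral factorization by arguments on nests of subspaces, in the tradition of Gohberg and Krein (1970) and Davidson (1988). To our knowledge, the characterization of point identification and the minimax rate are new.

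Section 2 presents the model and the identification results. Section 3 defines the estimator, and Section 4 gives its rate and the matching lower bound. Section 5 concludes. All proofs are in the Appendix.

## 2. The model and its identification

### 2.1. The model

Let $L^2=L^2[0,1]$, and let $L^2_t$ be the subspace of functions that vanish outside $[0,t]$. Random elements of $L^2$ are centered and have finite second moments. We write $V_X$ for the covariance operator of $X$ and $C_{YZ}$ for the cross-covariance operator of $(Y,Z)$.

The *past* of $X$ at date $t$, denoted $\mathcal H_X(t)$, is the mean-square closure of $\{\langle X,\varphi\rangle:\varphi\in L^2_t\}$. Put

$$\mathcal H_X=\mathcal H_X(1),\qquad \mathcal H_X(t+)=\bigcap_{s>t}\mathcal H_X(s),$$

and let $P_t$ be the orthogonal projection of $\mathcal H_X$ onto $\mathcal H_X(t)$. Then $P_0=0$ and $t\mapsto P_t$ is strongly left-continuous.

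A *structure* is a quadruple $(X,S,\varepsilon,U)$ in which $(X,S)$, $\varepsilon$ and $U$ are mutually uncorrelated and $\mathcal H_S(t)\subset\mathcal H_X(t)$ for all $t$. It generates $Y=S+U$ and $Z=X+\varepsilon$. The main case is $S=\Pi X$, where $\Pi$ is bounded and *historical*, meaning that $\Pi^*L^2_t\subset L^2_t$ for all $t$. This covers (1), with or without a concurrent term.

Define $x,y:L^2\to\mathcal H_X$ by $x\varphi=\langle X,\varphi\rangle$ and $y\psi=\langle S,\psi\rangle$. Then

$$V_Z=x^*x+V_\varepsilon,\qquad V_Y=y^*y+V_U,\qquad C_{YZ}=y^*x. \tag{2}$$

Two structures are *equivalent* if they give the same three operators in (2). For Gaussian structures, this means that $(Y,Z)$ has the same law.

Following the usage in macroeconometrics (Lippi and Reichlin, 1994), we call a structure *fundamental* if $\mathcal H_S(t)=\mathcal H_X(t)$ for all $t$. A historical operator has *no delay* if $\Pi^*L^2_t$ is dense in $L^2_t$ for all $t$. Equivalently, $\Pi\varphi=0$ on $[0,t]$ implies $\varphi=0$ on $[0,t]$. In that case $S=\Pi X$ is fundamental for every $X$.

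**Example 1.** Let $\pi$ and $\partial_s\pi$ be continuous on $\{t\le s\}$, with $\pi(t,t)\ne0$ for all $t$. Differentiating $\Pi\varphi=0$ gives a homogeneous Volterra equation of the second kind, so $\Pi$ has no delay.

**Example 2.** Let $\pi(s,t)=k(s-t)$, where $k$ is integrable and does not vanish almost everywhere on any interval $[0,\eta]$. By the convolution theorem of Titchmarsh (1926), if $k*\varphi=0$ on $[0,t]$, then $k=0$ on $[0,t_1]$ and $\varphi=0$ on $[0,t_2]$ with $t_1+t_2\ge t$. Hence $\Pi$ has no delay. No minimum-phase condition is needed on a finite horizon.

The measurement error is *relatively bounded* if $V_\varepsilon\le\kappa V_X$ for some $\kappa<\infty$. It is *relatively smooth* if $V_\varepsilon=x^*Kx$ for a compact operator $K$ on $\mathcal H_X$. The second property implies the first. It says that the noise-to-signal ratio tends to zero at high frequencies, and it puts no bound on the norm of $K$.

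### 2.2. The identified set

**Theorem 1.** *Let $(X,S,\varepsilon,U)$ and $(X',S',\varepsilon',U')$ be equivalent structures. Assume one of the following.*

*(i) The first structure is fundamental, and both measurement errors are relatively bounded.*

*(ii) $S=\Pi X$ and $S'=\Pi'X'$, where $\Pi$, $\Pi'$ and $\Pi+\Pi'$ are historical operators with no delay.*

*Then there is an injective, positive, self-adjoint operator $A$ on $\mathcal H_X$ that commutes with every $P_t$ and satisfies, for all $\varphi,\psi\in L^2$,*

$$\langle V_{X'}\varphi,\varphi\rangle=\|A^{1/2}x\varphi\|^2,\qquad \langle V_{S'}\psi,\psi\rangle=\|A^{-1/2}y\psi\|^2. \tag{3}$$

*In case (i), $A$ and $A^{-1}$ are bounded.*

*Conversely, let $A$ be positive, bounded and boundedly invertible, and let it commute with every $P_t$. If $x^*Ax\le V_Z$ and $y^*A^{-1}y\le V_Y$, then (3) holds for some equivalent structure.*

**Remark 2.1.** Case (ii) places no restriction on the error covariances. It applies whenever both kernels are as in Example 1 and are positive on the diagonal.

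**Remark 2.2.** Suppose that $X$ has a canonical representation of multiplicity one in the sense of Hida (1960). That is,

$$X(t)=\int_{[0,t]}g(t,u)\,d\xi(u),\qquad S(t)=\int_{[0,t]}\ell(t,u)\,d\xi(u),$$

where $\xi$ has orthogonal increments and the same past as $X$. Then $A$ is multiplication by a positive function $\alpha(u)$. The impulse responses of an equivalent structure are $\alpha(u)^{1/2}g(\cdot,u)$ and $\alpha(u)^{-1/2}\ell(\cdot,u)$. Two unknown error covariances, each a function of two variables, thus leave only one function of one variable undetermined. The two inequalities in Theorem 1 are the analogue of the direct and reverse regression bounds.

### 2.3. Point identification

We say that the regression of $Y$ on $Z$ *has leads* if, for some $t$ and some $\psi\in L^2_t$, the projection of $\langle Y,\psi\rangle$ onto $\mathcal H_Z$ is not in $\mathcal H_Z(t)$.

**Theorem 2.** *Fix $(X,S)$ with $\mathcal H_S(t)\subset\mathcal H_X(t)$ for all $t$. The following are equivalent.*

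*(a) $\mathcal H_S(t)=\mathcal H_X(t+)$ for every $t\in[0,1)$.*

*(b) For all errors $(\varepsilon,U)$ with $\varepsilon$ relatively smooth, every equivalent structure with a relatively smooth measurement error has the same $V_X$, $V_S$, $V_\varepsilon$ and $V_U$.*

*(c) For all errors $(\varepsilon,U)$ with $\varepsilon$ relatively smooth and nonzero, the regression of $Y$ on $Z$ has leads.*

Condition (a) says that the structure is fundamental and that $\mathcal H_X(t)$ has no jumps. The competing structures in (b) are not required to satisfy (a). If $S=\Pi X$ and $V_X$ is injective, then $\Pi$ is recovered from $\Pi V_X=C_{YZ}$.

**Remark 2.3.** It is known that measurement error can create leads (Newbold, 1978). Under (a), a relatively smooth error must create them, and its covariance is identified. For instance, let $X$ be a standard Brownian motion and $\varepsilon(t)=\xi t$, with $\xi$ of unit variance. The best linear predictor of $Y(s)$ is then

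$$(\Pi Z)(s)-\tfrac12Z(1)\int_0^s\pi(s,t)\,t\,dt .$$

**Remark 2.4.** In discrete time, $\mathcal H_X(t)$ jumps whenever information arrives, so (a) fails. Theorem 1 then leaves one free parameter per date for a scalar regressor.

**Remark 2.5.** Among fundamental structures, the roles of $(X,\varepsilon)$ and $(S,U)$ can be exchanged. Under (a), we therefore also obtain identification with $\varepsilon$ unrestricted, provided that $U$ is smooth relative to $S$.

A random initial value creates a jump at $t=0$. This jump is harmless when the regression operator is bounded.

**Corollary 3.** *Suppose that $\mathcal H_X(t+)=\mathcal H_X(t)$ for $0<t<1$, and that $x\varphi\in\mathcal H_X(0+)$ only if $\varphi=0$. Let $S=\Pi X$, where $\Pi$ is historical with no delay, and let $\varepsilon$ be relatively smooth. Then every equivalent structure with $S'=\Pi'X'$, $\Pi'$ historical and $\varepsilon'$ relatively smooth has $\Pi'=\Pi$ and $V_{X'}=V_X$.*

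**Example 3.** Extend functions by zero to $\mathbb R$, and define the Sobolev norms

$$\|\varphi\|_r^2=\int|\hat\varphi(\lambda)|^2(1+\lambda^2)^r\,d\lambda$$

with the unitary Fourier transform. For $b>1/2$, let $\Gamma_b$ be the Matérn covariance operator, defined by $\langle\Gamma_b\varphi,\varphi\rangle=\|\varphi\|_{-b}^2$. The case $b=1$ is an Ornstein–Uhlenbeck process.

Suppose $c\Gamma_p\le V_X\le C\Gamma_p$. For $t>0$, $\mathcal H_X(t)$ is then isomorphic to the space of distributions supported in $[0,t]$ with finite norm $\|\cdot\|_{-p}$. Hence the conditions on $X$ in Corollary 3 hold. By Rellich's theorem, every error with $V_\varepsilon\le C\Gamma_{p'}$ for some $p'>p$ is relatively smooth.

## 3. The estimator

### 3.1. Assumptions

We observe $n$ independent copies of the curves $(Y,Z)$ in (1). To carry initial values along with increments, let $\mu$ be Lebesgue measure on $[0,1]$ plus a unit mass at $0$, and let $\mathcal F=L^2(\mu)$. For a continuous process $Z$ and a piecewise Lipschitz function $g$, write

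$$Z[g]=g(0)Z(0)+\int_{(0,1]}g\,dZ .$$

The integral is defined path by path, through integration by parts. Kernels act on $\mathcal F$ by integration against $\mu$, and functions act by multiplication.

Fix $\beta\ge1$, an integer $q\ge1$, $b>1/2$ and $\Lambda\ge1$. The Hölder norm of order $\beta$ bounds the derivatives up to order $\lceil\beta\rceil-1$, together with the Hölder constant, for the exponent $\beta-\lceil\beta\rceil+1$, of those of highest order.

**Assumption 1.** $X(0)=\sigma(0)W(0)$ and

$$dX(t)=-X[H(\cdot,t)]\,dt+\sigma(t)\,dW(t), \tag{4}$$

where $W$ is a Brownian motion with an independent standard normal initial value. The function $\sigma$ takes values in $[\Lambda^{-1},\Lambda]$ and is $\Lambda$-Lipschitz on $(0,1]$. The kernel $H(u,t)$ vanishes unless $u<t$. Its restrictions to $\{0<u<t\}$ and to $\{0=u<t\}$ have Hölder norm of order $\beta+1$ at most $\Lambda$.

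**Assumption 2.** The kernel $\pi$ has Hölder norm of order $\beta$ at most $\Lambda$ on $\{t\le s\}$. The step response $F(s,t)=1\{t\le s\}\int_t^s\pi(s,u)\,du$ satisfies

$$F(s,t)=a(t)\frac{(s-t)^q}{q!}+\int_t^s\frac{(s-v)^q}{q!}M(v,t)\,dv,\qquad t\le s. \tag{5}$$

Here $|a|\ge\Lambda^{-1}$, and $a$ and $M$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $[0,1]$ and $\{t<v\}$ respectively. We set $M=0$ elsewhere.

**Assumption 3.** $X$, $\varepsilon$ and $U$ are independent. The error $\varepsilon$ has continuous paths, and $\operatorname{Var}\varepsilon[g]=\langle g,\Sigma_\varepsilon g\rangle$ for a compact operator $\Sigma_\varepsilon$ of norm at most $\Lambda$. Moreover, $V_U\le\Lambda\Gamma_b$.

Assumption 1 is a representation of the type introduced by Hitsuda (1968). It includes Ornstein–Uhlenbeck processes, for which $H$ is constant on $\{u<t\}$, as well as non-Markov and nonstationary processes. The drift and the volatility are unknown.

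Equation (5) is a Taylor formula in $s$. For a large enough $\Lambda$, it holds with $q=1$ whenever $\beta\ge3$ and $\pi(t,t)$ is bounded away from zero. Larger values of $q$ allow $\pi$ to vanish on the diagonal like $(s-t)^{q-1}$.

Assumption 3 says that $\varepsilon$ is relatively smooth, and it requires no rate of decay for the eigenvalues of $\Sigma_\varepsilon$. The errors need not be Gaussian, and they need only two moments.

### 3.2. Link with instrumental variables

Equation (4) reads $X[(I+H)g]=W[\sigma g]$. Hence $\operatorname{Var}X[g]=\langle g,\Sigma g\rangle$, where

$$\Sigma=(I+H^*)^{-1}\sigma^2(I+H)^{-1},\qquad \Omega:=\Sigma^{-1}=(I+H)\sigma^{-2}(I+H^*). \tag{6}$$

Define the observable operator $B:\mathcal F\to L^2$ by $\langle\psi,Bg\rangle=E(\langle Y,\psi\rangle Z[g])$. For $\varphi$ smooth on $[0,1]$ and zero near $1$, put

$$Y\{\varphi\}=(-1)^{q+1}\int_0^1\varphi^{(q+1)}(s)Y(s)\,ds .$$

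**Proposition 4.** *Under Assumptions 1–3, the following hold.*

*(a) Almost surely, for every dyadic $t$,*

$$\int_0^t\sigma^2(u)\,du=\liminf_{k\to\infty}\sum_{1\le j\le 2^kt}\big(Z(j2^{-k})-Z((j-1)2^{-k})\big)^2 .$$

*(b) $H$ is the only Hilbert–Schmidt kernel supported in $\{u<t\}$ such that*

$$E\big(Y\{\varphi\}\,Z[(I+H)\omega]\big)=0 \tag{7}$$

*for all smooth $\varphi$ and $\omega$ with the support of $\varphi$ strictly to the left of that of $\omega$.*

*(c) $F=B\Omega$. Consequently, $\Pi\varphi=B\Omega\varphi'$ for every $\varphi\in C_c^\infty(0,1)$.*

Condition (7) is an instrumental regression of $dZ(t)$ on the past of $Z$, with the past of $Y$ as instrument. The instrument is valid because the past response is uncorrelated with the measurement error and with the new shock $dW(t)$. It is relevant because $\Pi$ has no delay. Part (a) shows that a single path reveals $\sigma$ on $(0,1]$, so we treat it as observed.

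### 3.3. Computation of the estimator

Let $d=\lceil\beta\rceil$, and let $p^0,\dots,p^d$ be orthonormal polynomials of degree at most $d$ on $[0,1]$. Choose $\varphi^i\in C_c^\infty(0,\frac12)$ and $\omega^i\in C_c^\infty(\frac12,1)$ such that

$$\int\varphi^ip^{i'}=\int\omega^ip^{i'}=1\{i=i'\}.$$

Choose also a smooth $\chi$ on $[0,\infty)$ that equals one near $0$, is supported in $[0,\frac12)$ and satisfies $\int_0^1\chi p^i=0$ for all $i$.

Let $m$ be an integer, which is the only smoothing parameter. Put $I_0=\{0\}$ and $I_k=((k-1)/m,k/m]$ for $1\le k\le m$. For $j=(k,i)$, set $k(j)=k$ and

$$p_j(t)=\sqrt m\,p^i(mt-k+1)1_{I_k}(t),$$

and define $\varphi_j$ and $\omega_j$ in the same way. Add an index $0$, with $k(0)=0$, $p_0=1_{\{0\}}$ and $\varphi_0(t)=\chi(mt)$. Let

$$\mathcal I=\{(j,l):l\ne0,\ k(j)\le k(l)\},\qquad e_{jl}(u,t)=p_j(u)p_l(t)1\{u<t\},$$

and let $\mathcal T_m$ be the span of the $e_{jl}$ for $(j,l)\in\mathcal I$. For these pairs, $\varphi_j$ is supported to the left of $\omega_l$.

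Split the sample into two halves, with sample means $E_1$ and $E_2$.

*Step 1.* Let $\hat H\in\mathcal T_m$ solve the linear equations

$$E_1\big(Y\{\varphi_j\}\,Z[(I+\hat H)\omega_l]\big)=0,\qquad (j,l)\in\mathcal I. \tag{8}$$

Set $\hat H=0$ if the system is singular. It splits into $m$ just-identified instrumental regressions, each with $O(m)$ coefficients.

*Step 2.* Put $\hat\Omega=(I+\hat H)\sigma^{-2}(I+\hat H^*)$ and

$$\hat\pi(s,t)=\sum_{(j,l)\in\mathcal I,\ j\ne0}\hat c_{jl}\,e_{jl}(t,s),\qquad \hat c_{jl}=E_2\big(\langle Y,\omega_l\rangle\,Z[\hat\Omega\varphi_j']\big). \tag{9}$$

Since $(I+\hat H^*)\varphi_j'$ vanishes at $0$, the value $\sigma(0)$ is not used. Let $\hat\Pi$ be the operator on $L^2$ with kernel $\hat\pi$.

## 4. Rate of convergence

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3, and let $\mathcal P_0$ be the subset with $\varepsilon=0$. Define

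$$\delta=\max(q+1-b,\,0).$$

The signal $\Pi X$ has the regularity of a Matérn process of order $q+1$. Thus $\delta$ measures how much rougher $U$ may be than the signal.

**Theorem 5.** *Take $m=\lceil n^{1/(2\beta+3+2\delta)}\rceil$. Then*

$$\lim_{c\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\Big(\|\hat\Pi-\Pi\|_{HS}^2>c\,n^{-2\beta/(2\beta+3+2\delta)}\Big)=0 .$$

*Over $\mathcal P_0$, the same holds with $\delta$ replaced by $0$, if $Y\{\varphi_j\}$ is replaced by $Z[\varphi_j]$ in (8).*

**Theorem 6.** *If $\Lambda$ exceeds a constant depending on $(\beta,q,b)$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\Pi}\ \sup_{P\in\mathcal P}P\Big(\|\tilde\Pi-\Pi\|_{HS}^2\ge c\,n^{-2\beta/(2\beta+3+2\delta)}\Big)\ge\frac12 ,$$

*where the infimum is over all estimators. Over $\mathcal P_0$, the same holds with $\delta$ replaced by $0$.*

**Remark 4.1.** If $b\ge q+1$, an unknown error covariance costs nothing in terms of rate. Otherwise the instrument weakens at high frequencies, and $\delta$ gives the exact cost. For $q=1$ and an Ornstein–Uhlenbeck regression error, the rate is $n^{-2\beta/(2\beta+5)}$, compared with $n^{-2\beta/(2\beta+3)}$ without measurement error.

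**Remark 4.2.** Step 1 estimates about $m^2$ coefficients, but only about $m$ of them contribute to the leading error. The reason is that $\hat H-H$ enters $B\hat\Omega-F$ after multiplication by a bounded kernel. A direct bound on $\|\hat H-H\|_{HS}$ would give a slower rate.

**Remark 4.3.** Compactness of $\Sigma_\varepsilon$ is used only in Proposition 4(a). If $\sigma$ is known, Theorem 5 also covers errors as rough as $X$. In the other direction, Theorem 6 uses only Gaussian measurement errors of finite rank with smooth paths.

**Remark 4.4.** Proposition 4 computes $V_X$ and $\Pi$ from $C_{YZ}$ and $\sigma$ alone. The inequalities $V_X\le V_Z$ and $\Pi V_X\Pi^*\le V_Y$ are therefore restrictions on the observed moments. If they fail, measurement error satisfying our assumptions cannot explain the leads.

## 5. Conclusion

In a historical regression with no delay and no jumps in information, the timing of the response identifies a relatively smooth measurement error of otherwise unknown covariance. For Gaussian regressors of diffusion type, we obtained the minimax rate and an explicit estimator that attains it. Several questions are not addressed here.

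- We assumed that the curves are fully observed. With discrete observations, $\sigma$ must be estimated, and Remark 2.4 shows that the grid must become dense.
- The choice of $m$ uses $\beta$, $q$ and $b$. A data-driven choice would be useful.
- The identification results cover smoother regressors, but the rates do not.
- Remark 4.4 suggests a test of anticipation that is robust to measurement error.

## Appendix. Proofs

**Proof of Theorem 1.** *Case (i).* Both $V_X$ and $V_{X'}$ lie between a positive multiple of $V_Z$ and $V_Z$ itself. Hence $x\varphi\mapsto x'\varphi$ extends to an isomorphism $T:\mathcal H_X\to\mathcal H_{X'}$, which maps $\mathcal H_X(t)$ onto $\mathcal H_{X'}(t)$.

Equality of the cross-covariances gives $\langle y\psi,x\varphi\rangle=\langle y'\psi,Tx\varphi\rangle$. Since $x$ has dense range,

$$y=T^*y'. \tag{10}$$

Put $A=T^*T$. For $\psi\in L^2_t$, we have $A^{-1}y\psi=T^{-1}y'\psi\in\mathcal H_X(t)$. The vectors $y\psi$ with $\psi\in L^2_t$ are dense in $\mathcal H_X(t)$, because the structure is fundamental. So $A^{-1}$ leaves $\mathcal H_X(t)$ invariant. Being self-adjoint, it commutes with $P_t$, and so does $A$. Equation (3) follows from $x'=Tx$ and $y'=(T^*)^{-1}y$.

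*Case (ii).* Define $w\varphi=(x\varphi,x'\varphi)\in\mathcal H_X\oplus\mathcal H_{X'}$. Let $\mathcal G(t)$ be the closure of $wL^2_t$, and let $\mathcal G=\mathcal G(1)$. There is a self-adjoint $D$ on $\mathcal G$, with $0\le D\le I$, such that

$$\langle Dw\varphi,w\varphi\rangle=\|x\varphi\|^2,\qquad \langle(I-D)w\varphi,w\varphi\rangle=\|x'\varphi\|^2 .$$

Equality of the cross-covariances reads $Dw\Pi^*=(I-D)w\Pi'^*$. With $v=w(\Pi+\Pi')^*$, this gives

$$Dv=w\Pi'^*,\qquad (I-D)v=w\Pi^* .$$

Since $vL^2_t$ is dense in $\mathcal G(t)$, the first identity shows that $D$ leaves $\mathcal G(t)$ invariant. Hence $D$ commutes with the projection onto $\mathcal G(t)$. The two identities also show that $D$ and $I-D$ have dense range, so both are injective.

The isometry $x\varphi\mapsto D^{1/2}w\varphi$ therefore extends to a unitary operator $O:\mathcal H_X\to\mathcal G$, which maps $\mathcal H_X(t)$ onto $\mathcal G(t)$. Put $A=O^*(I-D)D^{-1}O$. It commutes with every $P_t$, and

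$$OA^{1/2}x=(I-D)^{1/2}w .$$

Moreover $Oy=D^{1/2}(I-D)v$, so

$$OA^{-1/2}y=(I-D)^{1/2}Dv=(I-D)^{1/2}w\Pi'^* .$$

This proves (3).

*Converse.* The operators $x'=A^{1/2}x$ and $y'=A^{-1/2}y$ are Hilbert–Schmidt. Composed with an isonormal Gaussian process on $\mathcal H_X$, they define Gaussian elements $X'$ and $S'$. Both $A^{1/2}$ and $A^{-1/2}$ map $\mathcal H_X(t)$ onto itself, so $\mathcal H_{S'}(t)\subset\mathcal H_{X'}(t)$. Also $y'^*x'=y^*x$. It remains to add independent Gaussian errors with covariances $V_Z-x^*Ax$ and $V_Y-y^*A^{-1}y$. ∎

**Proof of Theorem 2.** *(a) implies (b).* We have $\mathcal H_S(t)\subset\mathcal H_X(t)\subset\mathcal H_X(t+)$. So (a) implies that $t\mapsto P_t$ is strongly continuous and that the structure is fundamental, the case $t=1$ following by left-continuity.

Let $T$ and $A$ be as in case (i) above. Write $V_\varepsilon=x^*Kx$ and $V_{\varepsilon'}=x'^*K'x'$, with $K$ and $K'$ compact. Equality of the two expressions for $V_Z$ gives $I+K=T^*(I+K')T$. Hence

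$$A-I=K-T^*K'T$$

is compact. It is also self-adjoint and commutes with every $P_t$.

If $A\ne I$, then $A-I$ has a nonzero eigenvalue, with a finite-dimensional eigenspace $\mathcal N$ that is invariant under every $P_t$. The trace of $P_t$ on $\mathcal N$ is an integer and is continuous in $t$. It equals $0$ at $t=0$ and $\dim\mathcal N$ at $t=1$, which is impossible. So $A=I$, and (b) follows from (2) and (3).

*(b) implies (c).* Suppose that the regression has no leads. Define $S'$ by letting $\langle S',\psi\rangle$ be the projection of $\langle Y,\psi\rangle$ onto $\mathcal H_Z$. Then $(Z,S',0,Y-S')$ is an equivalent structure, and (b) gives $V_\varepsilon=0$.

*(c) implies (a).* Suppose that (a) fails at $t$. Choose a unit vector $h\in\mathcal H_X(t+)$ orthogonal to $\mathcal H_S(t)$. Let $K=\langle h,\cdot\rangle h$, and take an error with $V_\varepsilon=x^*Kx$. This error is relatively smooth, and it is nonzero because $x$ has dense range.

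The map $x\varphi\mapsto\langle Z,\varphi\rangle$ extends to an isomorphism $T$ with $T^*T=I+K$, which maps $\mathcal H_X(s)$ onto $\mathcal H_Z(s)$ for every $s$. The projection of $\langle Y,\psi\rangle$ onto $\mathcal H_Z$ is

$$T(I+K)^{-1}y\psi=T\big(y\psi-\tfrac12\langle y\psi,h\rangle h\big).$$

Let $\psi\in L^2_s$. If $s\le t$, then $\langle y\psi,h\rangle=0$. If $s>t$, then $h\in\mathcal H_X(s)$. In both cases the projection lies in $\mathcal H_Z(s)$. The regression has no leads, so (c) fails. ∎

**Proof of Corollary 3.** As above, $A-I$ is compact and commutes with every $P_t$. The trace of $P_t$ on each eigenspace $\mathcal N$ is now constant on $(0,1]$, so $\mathcal N\subset\mathcal H_X(0+)$. Hence the range of $A-I$ lies in $\mathcal H_X(0+)$.

By (10), $x\Pi^*=Ax\Pi'^*$. Therefore

$$x(\Pi-\Pi')^*\psi=(A-I)x\Pi'^*\psi\in\mathcal H_X(0+)$$

for every $\psi$, which gives $\Pi'=\Pi$. Then $(A-I)x\Pi^*=0$. Since $x\Pi^*$ has dense range, $A=I$. ∎

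From now on, $C$ denotes constants that depend only on $(\beta,q,b,\Lambda)$ and on the fixed basis functions. All $O_p$ statements are uniform over $\mathcal P$.

**Proof of Proposition 4.** Call a kernel *regular* if it is bounded by $C$ and is $C$-Lipschitz on each of the sets $\{0<u<t\}$, $\{0<t<u\}$, $\{0=u<t\}$ and $\{0=t<u\}$.

If $k_1,k_2$ are regular and $k$ is bounded, then the operator products $k_1k_2$ and $k_1kk_2$ are regular. Indeed, for $u,u'>0$, the difference $k_1(u,v)-k_1(u',v)$ is $O(|u-u'|)$ unless $v$ lies between $u$ and $u'$. The same holds for the second argument of $k_2$. Multiplication by $a$ or $\sigma^2$ also preserves regularity.

The Volterra series gives $(I+H)^{-1}=I+\tilde H$, where $\tilde H$ is bounded by $C$ and supported in $\{u<t\}$. Since $\tilde H=-H+H^2+H\tilde HH$, the kernel $\tilde H$ is regular. In particular, $\Sigma-\sigma^2$ is a regular kernel and $\|\Sigma\|\le C$.

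*(a)* Split the sum into squared increments of $X$, cross-products, and squared increments of $\varepsilon$.

The drift of $X$ is absolutely continuous and does not affect the limit. The sum for the martingale part has mean $\int_0^t\sigma^2$ for large $k$ and variance $O(2^{-k})$, so it converges almost surely.

The cross-products have mean zero and variance $O(2^{-k})$, by independence. They tend to zero almost surely.

The mean of the last sum is at most the average of the $2^k$ largest eigenvalues of $\Sigma_\varepsilon$, which tends to zero. By Fatou's lemma, the lower limit of this sum is zero almost surely.

*(c)* Integration by parts gives $(\Pi X)(s)=X[F(s,\cdot)]$. Hence $B=F\Sigma$ and $F=B\Omega$. It also gives $F\varphi'=\Pi\varphi$ for $\varphi\in C_c^\infty(0,1)$.

*(b)* Taylor's formula gives

$$(-1)^{q+1}\int_t^1\varphi^{(q+1)}(s)\frac{(s-t)^q}{q!}\,ds=\varphi(t).$$

With (5), it follows that

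$$Y\{\varphi\}=X[(a+M)^*\varphi]+U\{\varphi\}. \tag{11}$$

Thus $E(Y\{\varphi\}Z[g])=\langle\varphi,Rg\rangle$, where

$$R=(a+M)\Sigma=\rho+N,\qquad \rho=a\sigma^2,$$

and $N$ is a regular kernel.

Let $\mathcal U$ be the space of Hilbert–Schmidt kernels supported in $\{u<t\}$, and let $[\,\cdot\,]_+$ be the orthogonal projection onto $\mathcal U$. Define $\mathcal A$ on $\mathcal U$ by $\mathcal AG=[RG]_+$. If $\varphi$ is supported to the left of $\omega$, then for $G\in\mathcal U$,

$$E\big(Y\{\varphi\}Z[(I+G)\omega]\big)=\big\langle\varphi,([N]_++\mathcal AG)\,\omega\big\rangle. \tag{12}$$

Put $R_0=R(I+H)=(a+M)(I+H^*)^{-1}\sigma^2$. This operator equals $\rho$ plus a kernel supported in $\{u>t\}$. Hence

$$[N]_++\mathcal AH=0. \tag{13}$$

By the Volterra series, $R_0^{-1}$ has the same triangular form, and $R_0$ and $R_0^{-1}$ have norm at most $C$. Both map kernels supported in $\{u\ge t\}$ to such kernels. So $G\mapsto[R_0G]_+$ is invertible on $\mathcal U$, with inverse $G\mapsto[R_0^{-1}G]_+$. The map $G\mapsto(I+H)^{-1}G$ is also invertible on $\mathcal U$, and $\mathcal A$ is the composition of the two. Therefore

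$$\|\mathcal A\|+\|\mathcal A^{-1}\|\le C. \tag{14}$$

The products $\varphi(u)\omega(t)$ span a dense subspace of $\mathcal U$. Hence (12)–(14) prove (b). ∎

**Proof of Theorem 5.** We first record three properties of the basis, which follow by rescaling each cell:

- $\|\sum g_{jl}e_{jl}\|_{HS}^2$ lies between two constant multiples of $\sum g_{jl}^2$.
- $\langle\varphi_j,e_{j'l'}\omega_l\rangle=1\{j=j',\,l=l'\}$ for pairs in $\mathcal I$.
- The families $(\varphi_j)$, $(\omega_l)$ and $(\varphi_j'/m)_{j\ne0}$ have Gram matrices of norm at most $C$.

Consequently,

$$QG=\sum_{\mathcal I}\langle\varphi_j,G\omega_l\rangle e_{jl}$$

is a projection of $\mathcal U$ onto $\mathcal T_m$, with norm at most $C$. We need two lemmas.

**Lemma 7.** *Let $\mathcal A_m$ be the restriction of $Q\mathcal A$ to $\mathcal T_m$. For $m\ge C$, we have $\|\mathcal A_m^{-1}\|\le C$. Moreover, $H_m=\mathcal A_m^{-1}Q\mathcal AH$ satisfies $\|H_m-H\|_{HS}\le Cm^{-\beta-1}$.*

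*Proof.* Let $\rho_m$ and $N_m$ be the averages of $\rho$ over the cells $I_k$ and of $N$ over the cells $I_k\times I_{k'}$. Then $\|\rho-\rho_m\|_\infty\le C/m$. Since $N$ is regular, $\|N-N_m\|_{HS}\le Cm^{-1/2}$.

Write $G\in\mathcal T_m$ as $G_1+G_2$, where $G_2$ is its part on the diagonal cells. Each column of $G_2$ is supported in an interval of length $1/m$, and $N$ is bounded. Hence $\|NG_2\|_{HS}\le Cm^{-1/2}\|G\|_{HS}$.

Both $\rho_mG$ and $[N_mG_1]_+$ belong to $\mathcal T_m$. So $\mathcal AG$ is within $Cm^{-1/2}\|G\|_{HS}$ of $\mathcal T_m$, and

$$\|Q\mathcal AG-\mathcal AG\|_{HS}\le Cm^{-1/2}\|G\|_{HS}.$$

With (14), this proves the first claim.

The operator $\mathcal A_m^{-1}Q\mathcal A$ is then a projection onto $\mathcal T_m$ with norm at most $C$. So $\|H_m-H\|_{HS}$ is at most $C$ times the distance from $H$ to $\mathcal T_m$. Taylor expansion on each cell bounds this distance by $Cm^{-\beta-1}$. ∎

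**Lemma 8.** *(a) Let $\xi=(\xi_j)$ and $\zeta=(\zeta_l)$ be finite vectors of linear functionals of $Y$ and of $Z$ respectively. Then*

$$\operatorname{Var}\Big(\sum c_{jl}\xi_j\zeta_l\Big)\le2\,\|\operatorname{Cov}\xi\|\,\|\operatorname{Cov}\zeta\|\sum c_{jl}^2 .$$

*(b) We have*

$$\operatorname{Var}Z[g]\le C\|g\|^2,\qquad \operatorname{Var}\langle Y,\omega_l\rangle\le C/m,\qquad \operatorname{Var}\Big(\sum c_jY\{\varphi_j\}\Big)\le Cm^{2\delta}\sum c_j^2 .$$

*Proof.* (a) Split each $\xi_j$ into its $X$ and $U$ parts, and each $\zeta_l$ into its $X$ and $\varepsilon$ parts. Independence and the Gaussian fourth moment formula for $X$ give

$$\operatorname{Cov}(\xi_j\zeta_l,\xi_{j'}\zeta_{l'})=E(\xi_j\xi_{j'})E(\zeta_l\zeta_{l'})+E(\xi_j\zeta_{l'})E(\xi_{j'}\zeta_l).$$

Each of the two resulting quadratic forms is at most $\|\operatorname{Cov}\xi\|\,\|\operatorname{Cov}\zeta\|\sum c_{jl}^2$.

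(b) The first bound follows from $\|\Sigma+\Sigma_\varepsilon\|\le C$. Since $F$ is bounded and $b>1/2$, we have $\operatorname{Var}\langle Y,\omega_l\rangle\le C\|\omega_l\|_{L^1}^2\le C/m$.

For the third bound, the first term in (11) contributes at most $C\sum c_j^2$. For the second term, let $\varphi=\sum_{j\ne0}c_j\varphi_j$. Then

$$\operatorname{Var}U\{\varphi\}\le\Lambda\|\varphi^{(q+1)}\|_{-b}^2\le\Lambda\|\varphi\|_\delta^2\le Cm^{2\delta}\sum c_j^2 .$$

The last inequality follows from disjointness of the cells for integer $\delta$, and by interpolation otherwise.

Finally, $\varphi_0'\in C_c^\infty(0,1)$ has Fourier transform $\kappa(\lambda/m)$ for a fixed rapidly decreasing function $\kappa$. Using $q-b\le\delta-1$ and $1+\lambda^2\le m^2(1+\lambda^2/m^2)$, we obtain

$$\operatorname{Var}U\{\varphi_0\}\le\Lambda\int(1+\lambda^2)^{\delta-1}|\kappa(\lambda/m)|^2d\lambda\le Cm^{2\delta}\int\frac{d\lambda}{1+\lambda^2}. \qquad ∎$$

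We return to the theorem. The choice of $m$ gives $m^{2\delta}/n\le Cm^{-2\beta-3}$.

*The first step.* For $G\in\mathcal T_m$, define

$$\hat{\mathcal A}_mG=\sum_{\mathcal I}E_1\big(Y\{\varphi_j\}Z[G\omega_l]\big)e_{jl},\qquad \eta=\sum_{\mathcal I}E_1\big(Y\{\varphi_j\}Z[(I+H_m)\omega_l]\big)e_{jl}.$$

By (12) and (13), $E\hat{\mathcal A}_m=\mathcal A_m$ and $E\eta=0$. When $\hat{\mathcal A}_m$ is invertible, (8) gives $\hat H=H_m-\hat{\mathcal A}_m^{-1}\eta$.

By Lemma 8, the covariance operator of $\eta$ has norm at most $Cm^{-2\beta-3}$. Since $\dim\mathcal T_m\le Cm^2$, we have $\|\eta\|_{HS}=O_p(m^{-\beta-1/2})$.

We have $e_{j'l'}\omega_l=0$ unless $k(l')=k(l)$. So the matrix of $\hat{\mathcal A}_m$ has at most $Cm^3$ nonzero entries, each with variance at most $Cm^{-2\beta-3}$. Hence $\|\hat{\mathcal A}_m-\mathcal A_m\|=O_p(m^{-\beta})$.

By Lemma 7, $\hat{\mathcal A}_m$ is invertible with probability tending to one, and $\|\hat{\mathcal A}_m^{-1}-\mathcal A_m^{-1}\|=O_p(m^{-\beta})$. Since $2\beta+\frac12\ge\beta+1$, the error $\Delta=\hat H-H$ satisfies

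$$\|\Delta+\mathcal A_m^{-1}\eta\|_{HS}=O_p(m^{-\beta-1}),\qquad \|\Delta\|_{HS}=O_p(m^{-\beta-1/2}). \tag{15}$$

*Multiplication by a bounded kernel.* Let $T:\mathcal F\to L^2$ be nonrandom, with a kernel bounded by $C$. The Cauchy–Schwarz inequality gives

$$\|Te_{jl}\|_{HS}^2\le C\mu(I_{k(j)}),\qquad \|Te_{jl}^*\|_{HS}^2\le C/m .$$

There are $O(m^2)$ pairs with $j\ne0$ and $O(m)$ pairs with $j=0$. So the linear maps $G\mapsto TG$ and $G\mapsto TG^*$, restricted to $\mathcal T_m$, have squared Hilbert–Schmidt norm at most $Cm$.

The random element $\mathcal A_m^{-1}\eta$ of $\mathcal T_m$ is centered, and its covariance operator has norm at most $Cm^{-2\beta-3}$. Its images under these two maps therefore have mean squared norm at most $Cm^{-2\beta-2}$. With (15), this gives

$$\|T\Delta\|_{HS}+\|T\Delta^*\|_{HS}=O_p(m^{-\beta-1}). \tag{16}$$

By Proposition 4(c),

$$B\hat\Omega-F=B\Delta\sigma^{-2}(I+H^*)+B(I+H)\sigma^{-2}\Delta^*+B\Delta\sigma^{-2}\Delta^* .$$

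Both $B=F\Sigma$ and $B(I+H)\sigma^{-2}$ have bounded kernels. Apply (16) to the first two terms and (15) to the third. We obtain

$$\|B\hat\Omega-F\|_{HS}=O_p(m^{-\beta-1}). \tag{17}$$

*The second step.* Put $c_{jl}=\langle\omega_l,\Pi\varphi_j\rangle=\langle\omega_l,F\varphi_j'\rangle$ for $j\ne0$. The kernel $\sum c_{jl}e_{jl}(t,s)$ is a bounded projection of $\pi$ onto piecewise polynomials. Hence it is within $Cm^{-\beta}$ of $\pi$ in $L^2$.

Given the first half of the sample, $\hat c_{jl}$ has mean $\langle\omega_l,B\hat\Omega\varphi_j'\rangle$. By (17), the sum of the squared conditional biases is at most

$$Cm^2\|B\hat\Omega-F\|_{HS}^2=O_p(m^{-2\beta}).$$

By Lemma 8, each conditional variance is at most $Cm\|\hat\Omega\|^2/n$, and $\|\hat\Omega\|=O_p(1)$. The sum of the variances is therefore $O_p(m^3/n)=O_p(m^{-2\beta})$. Thus $\|\hat\Pi-\Pi\|_{HS}^2=O_p(m^{-2\beta})$, which is the first claim.

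If $\varepsilon=0$ and the instruments are $Z[\varphi_j]$, the first step is the same with $a+M$ replaced by $I$. Lemma 8(a) still applies because $Z$ is Gaussian, and the covariance matrix of the instruments has norm at most $C$. The proof goes through with $\delta=0$. ∎

**Proof of Theorem 6.** We use two standard facts (Tsybakov, 2009, Chapter 2). For $m\ge8$, the cube $\{-1,1\}^m$ contains a set $\Theta$ of at least $2^{m/8}$ points with pairwise Hamming distances at least $m/8$. If $k$ laws have pairwise Kullback–Leibler divergences at most $\kappa$, then any rule for choosing among them errs, under one of them, with probability at least $1-(\kappa+\log2)/\log k$.

*The operators.* Fix $f\in C_c^\infty(\frac12,1)$ of unit norm, orthogonal to the polynomials of degree at most $q$. Let $L:\mathcal F\to L^2$ have kernel $(s-t)_+^q/q!$. Then $Lf\in C_c^\infty(\frac12,1)$.

The functions $h_j(t)=\sqrt{2m}\,f(2mt-j+1)$, $1\le j\le m$, are orthonormal and supported in $(0,\frac12)$. The functions $Lh_j$ have disjoint compact supports. By scaling and interpolation,

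$$\|Lh\|_b\le Cm^{b-q-1}\|h\|\qquad\text{for } h\in\operatorname{span}(h_j). \tag{18}$$

For a small constant $c_0>0$ and $\theta\in\Theta$, put

$$h_\theta=c_0m^{-\beta-3/2}\sum_j\theta_jh_j,\qquad v=\|h_\theta\|^2=c_0^2m^{-2\beta-2}.$$

The Hölder norm of order $\beta+1$ of $h_\theta$ is at most $Cc_0$. Define, for $t\le s$,

$$\pi_\theta(s,t)=\frac{(s-t)^{q-1}}{(q-1)!}+(Lf)(s)\,\frac{dh_\theta}{dt}(t).$$

Its step response is $F_\theta(s,t)=L(s,t)-(Lf)(s)h_\theta(t)$. So Assumption 2 holds with $a=1$ and $M(s,t)=-f(s)h_\theta(t)$. For distinct $\theta,\theta'\in\Theta$,

$$\|\Pi_\theta-\Pi_{\theta'}\|_{HS}^2\ge C^{-1}c_0^2m^{-2\beta}. \tag{19}$$

Throughout, $\sigma=1$ and $U$ is Gaussian with covariance $\Gamma_b$. For $k\in C_c^\infty(0,1)$, we have $|\langle k,\psi\rangle|\le\|k\|_b\|\psi\|_{-b}$. Hence the Cameron–Martin norm of $k$ for the law of $U$ is at most $\|k\|_b$.

*No measurement error.* Take $H=0$ and $\varepsilon=0$, so that $Z=W$. Given $Z$, the response is Gaussian with covariance $\Gamma_b$, and its mean depends on $\theta$ only through $-W[h_\theta]Lf$. The divergence between two hypotheses, for one observation, is at most

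$$\tfrac12\|Lf\|_b^2\,\|h_\theta-h_{\theta'}\|^2\le Cv .$$

With $m=\lceil n^{1/(2\beta+3)}\rceil$, the divergence for $n$ observations is at most $Cc_0^2m$. For small $c_0$, the two facts above and (19) prove the claim for $\mathcal P_0$. They also prove the claim for $\mathcal P$ when $\delta=0$.

*Measurement error, $\delta>0$.* Take $H_\theta(u,t)=-h_\theta(u)f(t)$, which satisfies Assumption 1. Since $\langle f,h_\theta\rangle=0$,

$$X[g]=W[g]+\langle f,g\rangle W[h_\theta],\qquad (\Pi_\theta X)(s)=W[L(s,\cdot)] .$$

Let $P_h$ be the projection onto $\operatorname{span}(h_j)$. Let $\xi$ be standard normal. Let $\tilde\varepsilon$ be Gaussian with

$$\operatorname{Var}\tilde\varepsilon[g]=v\|P_hg\|^2-\langle h_\theta,g\rangle^2\ge0 .$$

Take $W$, $U$, $\xi$ and $\tilde\varepsilon$ independent, and define

$$\varepsilon[g]=\xi\langle f-h_\theta,g\rangle+\tilde\varepsilon[g].$$

This error has finite rank and smooth paths, and $\|\Sigma_\varepsilon\|\le1+2v$. So Assumption 3 holds. Now put

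$$\zeta=W[h_\theta]+\xi,\qquad \tilde W[g]=W[g]-\xi\langle h_\theta,g\rangle+\tilde\varepsilon[g].$$

Then $Z[g]=\tilde W[g]+\zeta\langle f,g\rangle$. The observation is thus a fixed function of $(Y,\tilde W,\zeta)$, and it is enough to bound the divergence for this triple.

Direct calculation gives

$$\operatorname{Var}\tilde W[g]=\|g\|^2+v\|P_hg\|^2,\qquad V_Y=LL^*+\Gamma_b,\qquad E\big(\langle Y,\psi\rangle\tilde W[g]\big)=\langle\psi,Lg\rangle .$$

So the Gaussian law of $(Y,\tilde W)$ does not depend on $\theta$. Moreover,

$$\operatorname{Var}\zeta=1+v,\qquad E(\zeta\tilde W[g])=0,\qquad E(\zeta\langle Y,\psi\rangle)=\langle Lh_\theta,\psi\rangle .$$

Given $(Y,\tilde W)$, the variable $\zeta$ is therefore normal with mean $\ell_\theta$ and variance $1+v-E\ell_\theta^2$. Here $\ell_\theta$ is the element of the closed linear span of $(Y,\tilde W)$ whose covariance with $\langle Y,\psi\rangle+\tilde W[g]$ is $\langle Lh_\theta,\psi\rangle$.

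Since $U$ is independent of the other variables,

$$\operatorname{Var}\big(\langle Y,\psi\rangle+\tilde W[g]\big)\ge\|\psi\|_{-b}^2 .$$

With (18), this gives $E\ell_\theta^2\le\|Lh_\theta\|_b^2\le Cm^{-2\delta}v$. For large $m$, the conditional variances lie in $[\frac12,2]$. The divergence for one observation is then at most

$$C\Big(E(\ell_\theta-\ell_{\theta'})^2+(E\ell_\theta^2-E\ell_{\theta'}^2)^2\Big)\le Cm^{-2\delta}v .$$

With $m=\lceil n^{1/(2\beta+3+2\delta)}\rceil$, the divergence for $n$ observations is at most $Cc_0^2m$. For small $c_0$, the two facts above and (19) complete the proof. ∎
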